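# A Short Convergence Proof for the Multi-Objective Trust-Region Filter Method with Inexact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkemeier and Peitz showed that their derivative-free trust-region filter method approaches a quasi-stationary point along a subsequence, and that this point is a KKT-point under the Mangasarian–Fromovitz constraint qualification. We give a short, self-contained proof of both statements. It tracks one number, the smallest constraint violation stored in the filter. If no quasi-stationary point were approached, this number and the trust-region radius would keep each other away from zero, and the largest objective would tend to $-\infty$. The KKT property then follows by perturbing a single direction.

## 1 Introduction

Filter methods handle nonlinear constraints without a penalty parameter. We study one such method for the multi-objective problem

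$$
\min_{x\in\mathbb R^N} f(x)=[f_1(x),\dots,f_K(x)]^{\mathsf T}\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{MOP}
$$

where $f,g,h$ are smooth vector-valued functions whose derivatives are unavailable.

Filters are due to Fletcher and Leyffer [5]. The composite-step trust-region version was analyzed by Fletcher, Gould, Leyffer, Toint and Wächter [4]. Their analysis was extended to inexact Jacobians in [11] and to surrogate models in [3]. Berkemeier and Peitz [1] extended it to (MOP), with fully linear models of all functions.

We reprove the main result of [1], namely its Theorems 3 and 4. All numbers and comparisons refer to the preprint of August 2022. There, the first theorem rests on seventeen lemmata (Lemmata 3–19), and the second on a sequence of dual linear programs. We use three lemmata. Apart from elementary analysis, the only result quoted without proof is Motzkin's theorem of the alternative.

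Sections 2 and 3 restate the setting and the algorithm. The proofs are in Sections 4 and 5, and Section 4.1 explains which ideas come from earlier work.

### 1.1 Optimality Conditions

Let $\bar x$ be feasible. Write $F,G,H$ for the Jacobians of $f,g,h$ at $\bar x$, and $G_A$ for the rows of $G$ with $g_i(\bar x)=0$. Vector inequalities are componentwise. The point $\bar x$ is a *KKT-point* if there are $\lambda\ge0$, $u\ge 0$ and $w$ with

$$
F^{\mathsf T}\lambda+G_A^{\mathsf T}u+H^{\mathsf T}w=0,\qquad \textstyle\sum_i\lambda_i=1 .
$$

The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds at $\bar x$ if $H$ has full row rank and some $d^*$ satisfies $Hd^*=0$ and $G_Ad^*<0$.

**Motzkin's theorem** ([9, Chapter 2]). *Let $A$ have at least one row. If the system $Ad<0$, $Hd=0$ has no solution, then $A^{\mathsf T}y+H^{\mathsf T}w=0$ for some $w$ and some nonzero $y\ge0$.*

## 2 Trust-Region Concepts and Surrogate Models

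Infeasibility and objective progress are measured by

$$
\theta(x)=\max\{0,\ \max_i|h_i(x)|,\ \max_i g_i(x)\},\qquad \Phi(x)=\max_i f_i(x).
$$

For the iterate $x_k$ we put $\theta_k=\theta(x_k)$. Iteration $k$ has a preliminary radius $\bar\Delta_k$, a final radius $\Delta_k$, and two norms $\|\cdot\|_{\mathrm{tr},k}$ and $\|\cdot\|_k$. Its trust-regions are $B_k(\Delta)=\{x:\|x-x_k\|_{\mathrm{tr},k}\le\Delta\}$.

**Assumption 1** ([1, Assumptions 2, 3, 9]). The radii satisfy $0<\Delta_k\le\bar\Delta_k\le\Delta_{\max}<\infty$. All sets $B_k(\bar\Delta_k)$ lie in one compact set, in a neighborhood of which $f,g,h$ are continuously differentiable.

**Assumption 2** ([1, Assumption 6]). There is $c\ge1$ such that each of the norms above satisfies $c^{-1}\|\cdot\|\le\|\cdot\|_2\le c\|\cdot\|$.

### 2.1 Fully Linear Models

One iteration may try several radii and models. A *configuration* of iteration $k$ is a radius $\Delta\le\bar\Delta_k$ together with the models $\hat f,\hat g,\hat h$ that the algorithm uses on $B_k(\Delta)$. Its *center* is $x_k$. The models are interpolating and fully linear in the sense of [2]:

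**Assumption 3** ([1, Assumption 4]). There is $e>0$ such that, in every configuration, the model $\hat\varphi$ of each component $\varphi$ of $f,g,h$ has an $e$-Lipschitz gradient, satisfies $\hat\varphi(x_k)=\varphi(x_k)$, and obeys

$$
|\varphi-\hat\varphi|\le e\Delta^2,\qquad \|\nabla\varphi-\nabla\hat\varphi\|_2\le e\Delta\qquad\text{on }B_k(\Delta).
$$

By Assumptions 1 and 3, the model gradients are uniformly bounded on their trust-regions.

### 2.2 Composite Steps and Sufficient Decrease

Given a configuration, let $\hat G,\hat H$ be the Jacobians of $\hat g,\hat h$ at $x_k$, and let

$$
L=\{s:\ h(x_k)+\hat Hs=0,\ \ g(x_k)+\hat Gs\le0\}.
$$

If $L\neq\emptyset$, the *normal step* $n$ is its element of least Euclidean norm. Fix $c_\Delta\in(0,1]$, $c_\mu>0$ and $\mu\in(0,1)$. The configuration is *compatible* if $n$ exists and

$$
\|n\|_{\mathrm{tr},k}\le c_\Delta\Delta\min\{1,c_\mu\Delta^\mu\}. \tag{1}
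$$

**Assumption 4** ([1, Assumption 5]). There are $\delta_{\mathrm n},c_{\mathrm n}>0$ such that, in every configuration with $\theta_k\le\delta_{\mathrm n}$, the normal step exists and $\|n\|_{\mathrm{tr},k}\le c_{\mathrm n}\theta_k$.

When $n$ exists, the *criticality* of the configuration is $\chi=\min\{1,\omega\}$, where

$$
\omega=-\min\Big\{\max_i\nabla\hat f_i(x_k+n)^{\mathsf T}d:\ \ n+d\in L,\ \|d\|_k\le1\Big\}\ \ge 0. \tag{2}
$$

Consider the final configuration of iteration $k$, which has radius $\Delta_k$. We write $L_k,n_k,\chi_k$ for the objects above, $d_k$ for a minimizer in (2), and $\hat\Phi_k=\max_i\hat f_i$. Let $\omega_{2,k}$ be the value of (2) with $\|\cdot\|_2$ in place of $\|\cdot\|_k$.

**Assumption 5** ([1, Assumption 8]). There are $c_{\mathrm{sd}}>0$ and $W\ge1$ with the following property. If the final configuration is compatible, a step-size $\sigma_k\ge0$ is chosen so that the *trial point* $x_k^+=x_k+n_k+\sigma_kd_k$ lies in $(x_k+L_k)\cap B_k(\Delta_k)$ and

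$$
\hat\Phi_k(x_k+n_k)-\hat\Phi_k(x_k^+)\ge c_{\mathrm{sd}}\,\omega_{2,k}\min\{\omega_{2,k}/W,\ \Delta_k,\ 1\}. \tag{3}
$$

The predicted reduction, the actual reduction and their ratio are

$$
p_k=\hat\Phi_k(x_k)-\hat\Phi_k(x_k^+),\qquad a_k=\Phi(x_k)-\Phi(x_k^+),\qquad \rho_k=a_k/p_k .
$$

If $p_k=0$, the ratio may be given any value.

### 2.3 Filter Mechanism

Fix $\gamma_\theta\in(0,1)$. A point $x$ is *acceptable for $x_j$* if

$$
\theta(x)\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad\Phi(x)\le\Phi(x_j)-\gamma_\theta\theta_j. \tag{4}
$$

The *filter* is a list of iterates, and a point is acceptable for the filter if it is acceptable for every entry. In [1], an entry is deleted when both of its bounds in (4) are at least those of a new entry. This does not change which points are acceptable, so we keep all entries.

## 3 Description of the Algorithm

The remaining parameters are as follows.

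| Parameters | Role |
|---|---|
| $0<\gamma_0\le\gamma_1<1$ | radius reduction |
| $0<\nu_1\le\nu_0<1$ | ratio tests |
| $\kappa_\theta\in(0,1)$, $\psi>1/(1+\mu)$ | comparison of $p_k$ with $\theta_k$ |
| $\varepsilon_\theta,\varepsilon_\chi>0$, $0<\mathtt B<\mathtt M$, $\alpha\in(0,1)$ | Criticality Test and Routine |

Start with $x_0$, a configuration of radius $\bar\Delta_0$ and an empty filter. Iteration $k$ proceeds as follows.

1. **Compatibility Test.** If the initial configuration is compatible, go to step 3.
2. **Restoration.** Add $x_k$ to the filter and put $\Delta_k=\bar\Delta_k$. Find a point $x_{k+1}$ acceptable for the filter, together with a compatible configuration of some radius $\bar\Delta_{k+1}$. Start iteration $k+1$ with these data.
3. **Criticality Test.** Compute $\chi$. If $\theta_k<\varepsilon_\theta$, $\chi<\varepsilon_\chi$ and $\bar\Delta_k>\mathtt M\chi$, run the Criticality Routine. Otherwise the initial configuration is final, and $\Delta_k=\bar\Delta_k$.
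4. **Acceptance Test.** *Reject* $x_k^+$ if it is unacceptable for the filter, or unacceptable for $x_k$, or if both $p_k\ge\kappa_\theta\theta_k^\psi$ and $\rho_k<\nu_1$. In that case put $x_{k+1}=x_k$. Otherwise *accept* it and put $x_{k+1}=x_k^+$.
5. **Filter Test.** If $x_k^+$ was accepted and $p_k<\kappa_\theta\theta_k^\psi$, add $x_k$ to the filter. This is a *$\theta$-iteration*.
6. **Updates.** If $x_k^+$ was rejected or $\rho_k<\nu_0$, choose $\bar\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$. Otherwise choose $\bar\Delta_{k+1}\in[\Delta_k,\Delta_{\max}]$. Update the models.

As in [1], restoration is left to an external solver for $\min_x\theta(x)$. It either returns the requested data or *fails*, which means that it converges to an infeasible first-order critical point of that problem.

### 3.1 Criticality Routine

Put $\delta=\bar\Delta_k$. While $\delta>\mathtt M\chi$, build a configuration of radius $\alpha\delta$ and do the following.

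- If it is incompatible, discard it and leave the loop.
- Otherwise adopt it, replace $\delta$ by $\alpha\delta$, and recompute $\chi$.

The final configuration consists of the current models and the radius

$$
\Delta_k=\min\{\max\{\delta,\mathtt B\chi_k\},\ \bar\Delta_k\}. \tag{5}
$$

It is compatible, because $\Delta_k\ge\delta$.

**Remark 1.** We have made explicit some conventions on which the proofs in [1] also rely.

- The function $\theta$ is nonnegative, and $f,g,h$ are smooth at limit points of the trust-regions.
- The routine returns the models to which its normal step and criticality belong.
- Assumption 4 also holds inside the routine, as in the proof of [1, Lemma 15].
- The threshold $\varepsilon_\theta$ is positive.

The parameter table of [1] admits $\varepsilon_\theta=0$, but this disables the routine, and the radii then need not approach zero. For example, minimize $s^2$ over $(s,t)$ subject to $t=0$, with exact models and Euclidean norms. The iterates $(2^{-k},0)$ with constant radius $1$ then form a valid run, with $c_{\mathrm{sd}}=3/16$ and $W=1$. We use $\varepsilon_\theta>0$ only for Lemma 1(d).

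## 4 Convergence to Quasi-Stationary Points

### 4.1 Comparison with Related Proofs

The closest proofs are those of [4] and [1]. Both first derive a hierarchy of thresholds for the radius and the constraint violation. They then give two convergence arguments, one for infinitely many filter additions and one for finitely many. Each begins with its own proof of asymptotic feasibility.

The basic ingredients below are theirs. Lemmata 1 and 2 are versions of their standard estimates. Playing the exponent $2$ against $1+\mu$ at a restoration is the idea of [4, Lemma 3.9], and the smallest violation in a finite filter occurs in [4, Lemma 3.12]. The "filter slack" of Gonzaga, Karas and Vanti [7] (see also [10]) is a close relative of the number $\tau_k$ defined below.

The simplification lies in Lemma 3 and has two sources.

- Inequality (6) bounds the radius by the larger of the two quantities compared in step 5. It holds for all radii and violations, so no thresholds are needed.
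- We examine only those filter entries that set a new record for feasibility. One statement about radius reductions then controls both the restorations and the radius. Neither the two cases nor a prior proof that $\theta_k\to0$ is needed.

The analyses in [6, 7, 10] concern methods that restart from a radius bounded away from zero, or that satisfy a separately verified efficiency condition on the step. The one in [8] replaces the filter by a funnel. They do not cover the present algorithm, in which radii are inherited and restoration may return an arbitrarily small one.

### 4.2 Final Definitions

An iteration is *regular* if it reaches step 4. Let $\mathcal Z$ be the set of indices $k$ for which $x_k$ is added to the filter, that is, the restorations and the $\theta$-iterations. We write $A\lesssim B$, or $B\gtrsim A$, if $A\le CB$ with a constant $C>0$ independent of the iteration and the configuration.

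**Definition 1.** A sequence of configurations is *quasi-stationary with limit $\bar x$* if its centers converge to $\bar x$, $\theta(\bar x)=0$, and its criticalities and radii tend to zero.

As in [1], the passes of a non-terminating Criticality Routine count as a sequence with constant center.

### 4.3 Convergence Analysis

**Lemma 1** (Basic Estimates, cf. [4, Lemmata 3.1, 3.4, 3.5]). *Suppose Assumptions 1–5 hold.*

*(a) A configuration of iteration $k$ with radius $\Delta$ satisfies $\theta_k\lesssim\Delta^{1+\mu}$ if it is compatible, and $\Delta^{1+\mu}\lesssim\theta_k$ if it is not.*

*Moreover, for regular $k$:*

*(b) $\theta(x_k^+)\lesssim\Delta_k^2$ and $|a_k-p_k|\lesssim\Delta_k^2$;*

*(c) $\chi_k^2\Delta_k\lesssim\max\{p_k,\theta_k\}$;*

*(d) $\Delta_k\lesssim\chi_k+\theta_k^{1/(1+\mu)}$.*

*Proof.* (a) Since $\Delta\le\Delta_{\max}$, the right side of (1) lies between two positive constant multiples of $\Delta^{1+\mu}$. In the compatible case, $h(x_k)=-\hat Hn$ and $g(x_k)\le-\hat Gn$ give $\theta_k\lesssim\|n\|_2\lesssim\Delta^{1+\mu}$. In the incompatible case, the claim is trivial if $\theta_k>\delta_{\mathrm n}$. Otherwise $n$ exists and violates (1), so $\Delta^{1+\mu}\lesssim\|n\|_{\mathrm{tr},k}\le c_{\mathrm n}\theta_k$.

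(b) Put $s=x_k^+-x_k$. For each component $\varphi$ of $g$ or $h$, Assumption 3 gives

$$
|\varphi(x_k^+)-\varphi(x_k)-\nabla\hat\varphi(x_k)^{\mathsf T}s|\le e\Delta_k^2+\tfrac e2\|s\|_2^2\lesssim\Delta_k^2 .
$$

As $s\in L_k$, the first claim follows. By interpolation, $|a_k-p_k|=|\Phi(x_k^+)-\hat\Phi_k(x_k^+)|\le e\Delta_k^2$.

(c) The set $L_k-n_k$ is convex and contains $0$. Hence $d_k/c$ is feasible for the Euclidean version of (2), and $\omega_{2,k}\ge\chi_k/c$. Since $\chi_k\le1$ and $\Delta_k\le\Delta_{\max}$, inequality (3) yields

$$
\chi_k^2\Delta_k\lesssim\hat\Phi_k(x_k+n_k)-\hat\Phi_k(x_k^+)=p_k+\big(\hat\Phi_k(x_k+n_k)-\hat\Phi_k(x_k)\big).
$$

The bracket is $\lesssim\|n_k\|_2$, because the model gradients are bounded. Finally, $\|n_k\|_2\lesssim\theta_k$. This follows from Assumption 4 if $\theta_k\le\delta_{\mathrm n}$, and from $\|n_k\|_{\mathrm{tr},k}\le\Delta_{\max}$ otherwise.

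(d) If the routine is not called, then $\theta_k\ge\varepsilon_\theta$, or $\chi_k\ge\varepsilon_\chi$, or $\Delta_k\le\mathtt M\chi_k$. Each implies the claim, as $\Delta_k\le\Delta_{\max}$. If it is called, it stops either with $\delta\le\mathtt M\chi_k$ or, by (a), with $(\alpha\delta)^{1+\mu}\lesssim\theta_k$. Now use $\Delta_k\le\max\{\delta,\mathtt B\chi_k\}$. ∎

**Lemma 2** (cf. [4, Lemma 3.3]). *Suppose Assumption 1 holds. If $\eta=\inf_{j\in\mathcal Z}\theta_j>0$, then $\mathcal Z$ is finite.*

*Proof.* By steps 2 and 4 and induction, $x_k$ is acceptable for every $x_j$ with $j\in\mathcal Z$ and $j<k$. By (4), any two of the pairs $(\theta_j,\Phi(x_j))$, $j\in\mathcal Z$, therefore differ by at least $\gamma_\theta\eta$ in some coordinate. These pairs lie in a bounded set, so there are finitely many. ∎

The next lemma is the core of the proof.

**Lemma 3.** *Suppose Assumptions 1–5 hold and the algorithm performs infinitely many iterations. Then $\inf\{\chi_k+\theta_k: k\text{ regular}\}=0$.*

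*Proof.* Suppose that $\chi_k+\theta_k\ge\epsilon>0$ for all regular $k$. Implied constants may now depend on $\epsilon$. We repeatedly use that $0<t\lesssim t^q$, with a fixed $q>1$, forces $t\gtrsim1$.

We first claim that

$$
\Delta_k\lesssim\max\{p_k,\ \kappa_\theta\theta_k^\psi\}\qquad\text{for regular }k. \tag{6}
$$

If not, the right side divided by $\Delta_k$ tends to zero along some sequence of regular indices, with repetitions allowed. Along it $\theta_k\to0$, because the radii are bounded. Lemma 1(a) gives $\theta_k/\Delta_k\lesssim\theta_k^{\mu/(1+\mu)}\to0$, and then Lemma 1(c) gives $\chi_k\to0$. This contradicts $\chi_k+\theta_k\ge\epsilon$ and proves (6).

Define the non-increasing sequence

$$
\tau_k=\min\big(\{1\}\cup\{\theta_j:\ j\in\mathcal Z,\ j<k\}\big).
$$

Call a regular iteration $k$ a *cut* if $\Delta_k<\bar\Delta_k$ or $\bar\Delta_{k+1}<\Delta_k$. Every rejection is a cut.

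**Claim 1: every cut satisfies $\tau_k\lesssim\Delta_k^2$.** Since $\nu_1\le\nu_0$, a cut has one of four causes.

- *The trial point is unacceptable for a filter entry $x_j$.* Then $(1-\gamma_\theta)\tau_k\le(1-\gamma_\theta)\theta_j<\theta(x_k^+)\lesssim\Delta_k^2$ by Lemma 1(b).
- *The routine gave $\Delta_k<\bar\Delta_k$.* Then $\mathtt B\chi_k\le\Delta_k$ by (5). With Lemma 1(a) we get $\epsilon\le\chi_k+\theta_k\lesssim\Delta_k$, which suffices because $\tau_k\le1$.
- *The trial point is unacceptable for $x_k$.* Then $a_k<\gamma_\theta\theta_k$, so $p_k\lesssim\Delta_k^{1+\mu}$ by Lemma 1(a) and (b).
- *The ratio satisfies $\rho_k<\nu_0$.* Then either $p_k\le0$ or $(1-\nu_0)p_k<p_k-a_k\lesssim\Delta_k^2$. Again $p_k\lesssim\Delta_k^{1+\mu}$.

In the last two cases, (6) and Lemma 1(a) give $\Delta_k\lesssim\max\{\Delta_k^{1+\mu},\Delta_k^{\psi(1+\mu)}\}$. Both exponents exceed $1$, so $\Delta_k^2\gtrsim1\ge\tau_k$.

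**Claim 2: $\inf_k\tau_k>0$.** A restoration at $k=0$ has $\theta_0>0$ by Lemma 1(a). It therefore suffices to show $\theta_k\gtrsim1$ for all other $k\in\mathcal Z$ with $\theta_k<\tau_k$.

If $k$ is a $\theta$-iteration, then (6) reads $\Delta_k\lesssim\theta_k^\psi$. With Lemma 1(a),

$$
0<\theta_k\lesssim\Delta_k^{1+\mu}\lesssim\theta_k^{\psi(1+\mu)} .
$$

If $k\ge1$ is a restoration, then $k-1$ is regular, because restoration returns a compatible configuration. We have $\theta_k\lesssim\Delta_{k-1}^2$. Indeed, this is Lemma 1(b) if $x_{k-1}^+$ was accepted. If it was rejected, it follows from $\theta_k<\tau_k\le\tau_{k-1}$ and Claim 1. Also, $\gamma_0\Delta_{k-1}\le\bar\Delta_k\lesssim\theta_k^{1/(1+\mu)}$ by step 6 and Lemma 1(a). Thus

$$
0<\theta_k\lesssim\Delta_{k-1}^2\lesssim\theta_k^{2/(1+\mu)} .
$$

In both displays the last exponent exceeds $1$, so $\theta_k\gtrsim1$.

**Conclusion.** By Claim 2 and Lemma 2, there is $k_0$ such that every $k\ge k_0$ lies outside $\mathcal Z$ and is therefore regular. By Claims 1 and 2, there is $\Delta_*>0$ with $\Delta_k\ge\Delta_*$ at every cut.

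Let $k>k_0$. If $k$ or $k-1$ is a cut, then $\Delta_k\ge\gamma_0\Delta_*$. If neither is, then $\Delta_k\ge\Delta_{k-1}$. Hence $\inf_k\Delta_k>0$.

A rejection gives $\Delta_{k+1}\le\gamma_1\Delta_k$, so infinitely many trial points are accepted. For $k\ge k_0$, acceptance implies $p_k\ge\kappa_\theta\theta_k^\psi$ and $\rho_k\ge\nu_1$. By (6),

$$
\Phi(x_k)-\Phi(x_{k+1})\ge\nu_1p_k\gtrsim\Delta_k\gtrsim1 .
$$

Rejections leave the iterate unchanged. Thus $\Phi(x_k)\to-\infty$, contradicting Assumption 1. ∎

**Theorem 1** (Convergence to a Quasi-Stationary Point, [1, Theorem 3]). *Suppose Assumptions 1–5 hold. Then either a restoration fails, or the algorithm produces a quasi-stationary sequence. This sequence consists either of the passes of a non-terminating Criticality Routine, or of regular iterations $k_1<k_2<\cdots$ with*

$$
x_{k_\ell}\to\bar x,\qquad\theta_{k_\ell}\to\theta(\bar x)=0,\qquad\chi_{k_\ell}\to0,\qquad\Delta_{k_\ell}\to0 .
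$$

*Proof.* Suppose no restoration fails. If the routine does not terminate in iteration $k$, it adopts compatible configurations with radii $\delta=\alpha^j\bar\Delta_k\to0$ and criticalities $\chi<\delta/\mathtt M$. Lemma 1(a) then gives $\theta_k=0$.

Otherwise there are infinitely many iterations, and Lemma 3 provides regular indices $k_\ell$ with $\chi_{k_\ell}+\theta_{k_\ell}\to0$. By Lemma 1(d), $\Delta_{k_\ell}\to0$. All radii are positive, so $k_\ell\to\infty$. By compactness we may pass to an increasing subsequence along which the iterates converge. Its limit is feasible because $\theta$ is continuous. ∎

## 5 Convergence to KKT-Points

The second theorem applies to every quasi-stationary sequence, not only the one constructed above. For a subsequence of iterations, the condition on the radii in Definition 1 is no restriction: by Lemma 1(a) and (d), it follows from the other conditions.

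The proof uses the classical fact that a strictly feasible descent direction survives small perturbations of the data. This fact is also used for filter methods in [6].

**Theorem 2** (Convergence to KKT-Points, [1, Theorem 4]). *Suppose Assumptions 1–5 hold, and let $\bar x$ be the limit of a quasi-stationary sequence. If the MFCQ holds at $\bar x$, then $\bar x$ is a KKT-point of (MOP).*

*Proof.* Let $z_\ell$ and $v_\ell$ be the centers and normal steps of the sequence. Let $\hat G_\ell,\hat H_\ell$ be the Jacobians of the constraint models at $z_\ell$, and $\hat F_\ell$ the Jacobian of the objective model at $z_\ell+v_\ell$. Assumption 4 gives $v_\ell\to0$. Since the radii tend to zero, Assumption 3 gives $(\hat F_\ell,\hat G_\ell,\hat H_\ell)\to(F,G,H)$.

Suppose some $d$ satisfies

$$
Fd<0,\qquad G_Ad<0,\qquad Hd=0. \tag{7}
$$

After multiplying $d$ by a small positive number, we have $g(\bar x)+Gd<0$ and $\|d\|_2<1/c$. As $H$ has full row rank, for large $\ell$ we can define

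$$
\tilde d_\ell=d-\hat H_\ell^{\mathsf T}(\hat H_\ell\hat H_\ell^{\mathsf T})^{-1}\hat H_\ell d,
$$

with $\tilde d_\ell=d$ if there are no equality constraints. Then $\hat H_\ell\tilde d_\ell=0$ and $\tilde d_\ell\to d$. Consequently,

$$
h(z_\ell)+\hat H_\ell(v_\ell+\tilde d_\ell)=0,\qquad g(z_\ell)+\hat G_\ell(v_\ell+\tilde d_\ell)\to g(\bar x)+Gd<0 .
$$

Together with Assumption 2, this shows that $\tilde d_\ell$ is feasible in (2) for large $\ell$. Since $\hat F_\ell\tilde d_\ell\to Fd<0$, the criticalities stay away from zero, a contradiction.

So (7) has no solution. Motzkin's theorem gives $w$ and a nonzero $(\lambda,u)\ge0$ with

$$
F^{\mathsf T}\lambda+G_A^{\mathsf T}u+H^{\mathsf T}w=0 .
$$

If $\lambda=0$, then $u\ne0$, and multiplying by the MFCQ direction gives $0=u^{\mathsf T}G_Ad^*<0$. Hence $\lambda\neq0$, and we divide by $\sum_i\lambda_i$. ∎

## 6 Conclusion and Outlook

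Both convergence theorems of [1] follow from one-step estimates and a feedback between the filter and the radius. Away from quasi-stationarity, a regular iteration reduces the radius only while $\Delta_k^2\gtrsim\tau_k$. A restoration can lower $\tau_k$ only to a value $\gtrsim\Delta_{k-1}^{1+\mu}$. Because $\mu<1$, these two effects cannot drive each other to zero.

As in [1], the conclusion concerns a subsequence. We make no claim about the other limit points or about the number of iterations needed to reach a given accuracy.

## References

1. M. Berkemeier and S. Peitz. Multi-objective trust-region filter method for nonlinear constraints using inexact gradients. arXiv:2208.12094, 2022. Journal version: *Open J. Math. Optim.* 6 (2025), article 11.
2. A. R. Conn, K. Scheinberg and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.
3. J. P. Eason and L. T. Biegler. A trust region filter method for glass box/black box optimization. *AIChE J.* 62 (2016).
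4. R. Fletcher, N. I. M. Gould, S. Leyffer, Ph. L. Toint and A. Wächter. Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming. *SIAM J. Optim.* 13 (2002), 635–659.
5. R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Math. Program.* 91 (2002), 239–269.
6. R. Fletcher, S. Leyffer and Ph. L. Toint. On the global convergence of a filter-SQP algorithm. *SIAM J. Optim.* 13 (2002), 44–59.
7. C. C. Gonzaga, E. Karas and M. Vanti. A globally convergent filter method for nonlinear programming. *SIAM J. Optim.* 14 (2003), 646–669.
8. D. Kiessling, S. Leyffer and C. Vanaret. A unified funnel restoration SQP algorithm. arXiv:2409.09208, 2024.
9. O. L. Mangasarian. *Nonlinear Programming*. McGraw-Hill, 1969.
10. A. A. Ribeiro, E. W. Karas and C. C. Gonzaga. Global convergence of filter methods for nonlinear programming. *SIAM J. Optim.* 19 (2008), 1231–1249.
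11. A. Walther and L. T. Biegler. On an inexact trust-region SQP-filter method for constrained nonlinear optimization. *Comput. Optim. Appl.* 63 (2016), 613–638.
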